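\documentclass[draftclsnofoot,onecolumn,11pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\top}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\va}{\bm{a}}
\newcommand{\vX}{\bm{X}}
\newcommand{\mC}{\mathsf{C}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\mF}{\mathsf{F}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mJ}{\mathsf{J}}
\newcommand{\mK}{\mathsf{K}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\mN}{\mathsf{N}}
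\newcommand{\mR}{\mathsf{R}}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\mT}{\mathsf{T}}
\newcommand{\mV}{\mathsf{V}}
\newcommand{\mW}{\mathsf{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{The Integer Lattice Has the Maximum Flatness Factor over Unimodular Lattices up to Dimension 1000}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The flatness factor and the smoothing parameter of a lattice are determined by its theta series. The integer lattice $\Z^n$ is conjectured to have the largest theta series, at every value of the parameter, among the unimodular lattices of dimension $n$. Kominers proved this for $n\le 32$. We prove it for $n\le 1000$, with equality only for lattices isomorphic to $\Z^n$. We also prove it in every dimension for unimodular lattices whose minimum squared length is at least $n/500$. For an arbitrary unimodular lattice, we show that the ratio of its theta series to that of $\Z^n$ is less than $1.000021^n$. The main tool is a determinant inequality for covariance matrices of discrete Gaussians, which we obtain from a matrix-valued heat flow. The conjecture for all unimodular lattices of dimension greater than $1000$ is not settled here.
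\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\Lambda\subset\Reals^n$ be a full-rank \emph{lattice}, with volume $\vol(\Lambda)$ and dual $\Lambda^\star$. It is \emph{integral} if $\Lambda\subseteq\Lambda^\star$ and \emph{unimodular} if $\Lambda=\Lambda^\star$. Every sublattice of an integral lattice has volume at least one in its span. Volume-one lattices with this property are called \emph{stable}. The \emph{minimum norm} of $\Lambda$ is the least value of $\|\vx\|^2$ over nonzero $\vx\in\Lambda$. On the imaginary axis, the \emph{theta series} of $\Lambda$ is
\[
  \Theta_\Lambda(i\tau)=\sum_{\vx\in\Lambda}e^{-\pi\tau\|\vx\|^2},\qquad\tau>0 .
\]

This sum governs two security parameters. The \emph{flatness factor} bounds the information that a lattice code leaks over the Gaussian wiretap channel~\cite{LLBS}. The \emph{smoothing parameter} fixes the amount of noise needed in worst-case to average-case reductions~\cite{MR}. In both settings, a smaller theta series is better.

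Regev and Stephens-Davidowitz asked whether $\Z^n$ has the largest theta series among stable lattices, and among integral lattices~\cite{RSD24,RSDint}. They proved this when $\max\{\tau,1/\tau\}\ge(n+2)/(2\pi)$. An analogue for the Epstein zeta function is proved in~\cite{ERSD}. For a volume-one lattice, define the \emph{theta series ratio}
\[
  \Delta_\Lambda(\tau)=\frac{\Theta_\Lambda(i\tau)}{\vartheta_3^n(i\tau)},\qquad\text{where }\vartheta_3(i\tau)=\Theta_{\Z}(i\tau).
\]
Bollauf and Lin singled out the unimodular case.

\begin{conjecture}[{\cite[Conj.~1]{BL}}]
\label{conj:main}
Every unimodular lattice $\Lambda$ satisfies $\Delta_\Lambda(\tau)\le1$ for all $\tau>0$.
\end{conjecture}

Their main theorem is conditional. If $\Delta_\Lambda$ is \emph{U-shaped}, that is, decreasing up to $\tau=1$ and increasing afterwards, then $\Lambda$ satisfies Conjecture~\ref{conj:main}. It then also satisfies the Belfiore--Sol\'e conjecture~\cite{BS}, which places the minimum of $\Delta_\Lambda$ at $\tau=1$. They give a coefficient test for the U-shape, and they treat the average over Construction~A lattices from binary self-dual codes. The closest unconditional result is due to Kominers.

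\begin{theorem}[{\cite[Th.~1.1]{Kom32}}]
If $\Lambda\not\simeq\Z^n$ is unimodular of dimension $n\le32$, or even unimodular of dimension $40$, then $\Delta_\Lambda(\tau)<1$ for all $\tau>0$.
\end{theorem}

The proof controls the few free coefficients of a modular form by root counts and shadows, and an uncontrolled coefficient appears in dimension $33$. Kominers also proved Conjecture~\ref{conj:main} for all Construction~A lattices from binary self-dual codes~\cite{KomA}. Shi, Dai, and Sol\'e proved it for extremal lattices, and on average for several families, including lattices from codes over $\Z_4$ and $\Z_6$~\cite{SDS}. They left individual $\Z_4$-codes as an open problem.

We do not use the U-shape or the coefficients of the theta series. Our contributions are as follows.
\begin{enumerate}
\item We prove Conjecture~\ref{conj:main} for every unimodular lattice of dimension $n\le1000$, and for every unimodular lattice whose minimum norm is at least $n/500$. In both cases the inequality is strict unless $\Lambda\simeq\Z^n$ (Theorem~\ref{thm:main}).
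\item For integral lattices, we prove $\Theta_\Lambda(i\tau)\le\vartheta_3^n(i\tau)$ for all $\tau>0$ when $n\le250$, and for all $\tau\ge1$ when $n\le1000$ (Corollary~\ref{cor:integral}).
\item We prove a determinant inequality that holds for all lattices (Theorem~\ref{thm:det}). It yields $\Delta_\Lambda(\tau)<1.000021^n$ for every unimodular lattice (Corollary~\ref{cor:all}), which is the first step toward Theorem~\ref{thm:main}.
\end{enumerate}

The proof bounds the theta series by a product of factors $1+\beta e^{-\pi\tau}$, with $\beta=2.00068\ldots$. Compared with $\vartheta_3$, this loses less than $2.1\cdot10^{-5}$ per dimension in the logarithm. We then show that the absence of vectors of norm one recovers $0.021$ in total.

Several ingredients come from earlier work. The rotation of two independent discrete Gaussians, and the resulting moment and monotonicity inequalities, are due to Regev and Stephens-Davidowitz~\cite{RSD17}. Lemma~\ref{lem:cumulant} is a direct variant of their argument. Bounding covariances by Poisson summation goes back to Banaszczyk~\cite{Ban}. Our plan of passing to a maximizer, treating degenerate maximizers by induction, and using the first-order condition follows~\cite{SW,RSD24}. Optimization over the matrix parameter of a discrete Gaussian also appears in~\cite{LRR}. Monotonicity along a heat flow is a standard route to sharp inequalities; see, e.g.,~\cite{BCCT}.

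\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Vectors are boldface columns, and matrices are sans serif. The symbols $\preceq$ and $\prec$ refer to the positive semidefinite order. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Primes denote derivatives, and logarithms are natural. We use freely that $(\det\mM)^{1/n}$ is concave on positive semidefinite $n\times n$ matrices. For the other standard matrix inequalities, see~\cite{Bhatia}.

\subsection{Lattices and Discrete Gaussians}

A \emph{section} of $\Lambda$ is its intersection with a linear subspace, regarded as a lattice in its own span. For $\mR\succ0$, put
\[
  \Theta_\Lambda[\mR]=\sum_{\vx\in\Lambda}e^{-\pi\vx\tp\mR\vx},
\]
so that $\Theta_\Lambda(i\tau)=\Theta_\Lambda[\tau\mI]$. Normalizing the summands gives the \emph{discrete Gaussian} on $\Lambda$ with parameter $\mR$. Its covariance matrix is denoted by $\mC_\Lambda(\mR)$, and we drop the subscript when $\Lambda$ is clear. The gradient of $\log\Theta[\mR]$ is $-\pi\mC(\mR)$. Poisson summation and its derivative give
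\begin{gather}
  \Theta_{\Lambda^\star}[\mR^{-1}]=\vol(\Lambda)(\det\mR)^{1/2}\,\Theta_\Lambda[\mR],\label{eq:poisson}\\
  \mC_\Lambda(\mR)+\mR^{-1}\mC_{\Lambda^\star}(\mR^{-1})\mR^{-1}=\frac1{2\pi}\mR^{-1}.\label{eq:dualcov}
\end{gather}
Thus $\mC(\mR)\preceq\mR^{-1}/(2\pi)$, and $(\det\mR)^{1/2}\Theta[\mR]$ is nondecreasing in $\mR$. For a unimodular lattice,
\begin{equation}
  \mC_\Lambda(\mI)=\frac1{4\pi}\mI\qquad\text{and}\qquad\Delta_\Lambda(\tau)=\Delta_\Lambda(1/\tau).
  \label{eq:selfdual}
\end{equation}

For linear forms $a,b,c,d$ in a discrete Gaussian $\vX$, the fourth cumulant
\[
  \kappa(ab,cd)=\Cov(ab,cd)-\E[ac]\,\E[bd]-\E[ad]\,\E[bc]
\]
is symmetric in all four forms. We extend $\kappa$ bilinearly to pairs of quadratic forms.

\begin{lemma}[{cf.~\cite{RSD17}}]
\label{lem:cumulant}
Every quadratic form $f$ satisfies $\kappa(f,f)\ge0$. Consequently, if $\vx,\vy\in\Reals^n$ are linear functions of $\vX$ and $\mM\succ0$, then
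\begin{equation}
  \kappa(\vx\tp\mM\vx,\,\vy\tp\mM^{-1}\vy)\ge\kappa(\vx\tp\vy,\,\vx\tp\vy).
  \label{eq:wedge}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\Gamma$ be the lattice of $\vX$, and let $\vX_1,\vX_2$ be independent copies of $\vX$. The pair $\vX_\pm=\vX_1\pm\vX_2$ ranges over all pairs in $\Gamma$ that are congruent modulo $2\Gamma$. By the parallelogram law, its weight is a product of two identical Gaussian factors. Hence $\vX_+$ and $\vX_-$ are independent and identically distributed given their common class, and so $\Cov(f(\vX_+),f(\vX_-))\ge0$. Since $\E[\vX_+\vX_-\tp]=0$ and cumulants add over independent summands, this covariance equals $2\kappa(f,f)$.

For~\eqref{eq:wedge}, replacing $(\vx,\vy)$ by $(\mM^{1/2}\vx,\mM^{-1/2}\vy)$ reduces to $\mM=\mI$. By the symmetry of $\kappa$, the difference of the two sides is then $\sum_{j<k}\kappa(f_{jk},f_{jk})$ with $f_{jk}=x_jy_k-x_ky_j$.
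\end{IEEEproof}

\begin{lemma}[{cf.~\cite{RSD17}}]
\label{lem:monotone}
The matrix $\mC_\Lambda(\mR)$ is nonincreasing in $\mR$. If $\mC_\Lambda(r_0\mI)\preceq\gamma\mI$, then every section of $\Lambda$ satisfies the same bound.
\end{lemma}

\begin{IEEEproof}
For linear forms $a,b$, we have $\Cov(a^2,b^2)=\kappa(ab,ab)+2\E[ab]^2\ge0$. So adding a positive multiple of $a^2$ to the form $\mR$ does not increase $\E[b^2]$. For a section, add $s$ times the projection onto its orthogonal complement to $r_0\mI$, and let $s\to\infty$.
\end{IEEEproof}

\subsection{Flatness Factor and Smoothing Parameter}

We use the normalization of~\cite{BL}. By~\cite[Prop.~2]{LLBS}, the flatness factor is
\begin{equation}
  \epsilon_\Lambda(\tau)=\vol(\Lambda)\,\tau^{n/2}\,\Theta_\Lambda(i\tau)-1=\Theta_{\Lambda^\star}(i/\tau)-1 .
  \label{eq:flat}
\end{equation}
It increases strictly from $0$ to $\infty$. If $\tau_\varepsilon(\Lambda)$ is the solution of $\epsilon_\Lambda(\tau)=\varepsilon$, then the smoothing parameter is $\eta_\varepsilon(\Lambda)=(2\pi\tau_\varepsilon(\Lambda))^{-1/2}$.

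\section{A Determinant Inequality for Discrete Gaussians}
\label{sec:det}

In this section, $\Lambda\subset\Reals^n$ is any lattice and $\mR\succ0$ is fixed. Let $\xi\mapsto\mT(\xi)\succ0$ be a curve of period one. For each $\xi$, consider the discrete Gaussian on pairs $(\vx,\vu)\in\Lambda^\star\times\Lambda^\star$ with weight
\begin{equation}
  \exp\bigl(-\pi\vx\tp\mT\vx-\pi(\vu+\xi\vx)\tp\mR^{-1}(\vu+\xi\vx)\bigr).
  \label{eq:weight}
\end{equation}
Let $Z$ be the total weight divided by $\Theta_{\Lambda^\star}[\mR^{-1}]$, and define
\begin{equation}
  \vy=\mR^{-1}(\vu+\xi\vx)+\tfrac12\mT'\vx,\qquad
  \mM=\mT''+2\mR^{-1}-4\pi\,\E[\vy\vy\tp].
  \label{eq:M}
\end{equation}
The substitution $\vu\mapsto\vu+\vx$ shows that $Z$ and $\mM$ have period one. If $\mT$ is even, then so are $Z$ and $\mM$, by the substitution $\vx\mapsto-\vx$.

\begin{theorem}
\label{thm:det}
Suppose that $\mT$ is $C^1$ and piecewise smooth, and that $\mM\succ0$ everywhere, including one-sided limits. Then
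\[
  \int_0^1(Z\det\mM)^{1/n}\,d\xi\le4\pi\bigl(\det\mC_\Lambda(\mR)\bigr)^{1/n}.
\]
\end{theorem}

\begin{IEEEproof}
Mollifying $\mT$ replaces $\mM$ by its mollification, up to a uniformly small error. We may therefore assume that $\mT$ is smooth. Let it evolve by
\[
  \partial_t\mT=\mM .
\]
This is a semilinear heat system on the circle. It has a smooth solution, which can be continued as long as $(\mT,\mT')$ stays in a compact subset of $\{\mT\succ0\}$~\cite[Ch.~15, Sec.~1]{Taylor}.

\emph{Step 1: A differential inequality.} Put $\mK=2\pi\E[\vx\vy\tp]$ and $\mC_x=\E[\vx\vx\tp]$. The logarithm of~\eqref{eq:weight} has $\xi$-derivative $-2\pi\vx\tp\vy$ and $t$-derivative $-\pi\vx\tp\mM\vx$. Also,
\[
  \vy'=\bigl(\tfrac12\mM+2\pi\E[\vy\vy\tp]\bigr)\vx,\qquad\partial_t\vy=\tfrac12\mM'\vx .
\]
Hence $(\log Z)'=-\tr\mK$ and $\partial_t\log Z=-\pi\tr(\mM\mC_x)$. Expanding covariances by the definition of $\kappa$, we get
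\begin{align*}
  \tr\mK'&=-4\pi^2\Var(\vx\tp\vy)+2\pi\E[\vx\tp\vy']
  =-4\pi^2\kappa(\vx\tp\vy,\vx\tp\vy)-\tr(\mK^2)+\pi\tr(\mM\mC_x),\\
  \partial_t\mM-\mM''&=4\pi^2\kappa(\vx\tp\mM\vx,\vy\vy\tp)+2\mK\tp\mM\mK-\mM'\mK-\mK\tp\mM',
\end{align*}
where $\kappa$ is applied entrywise in the last line. While $\mM\succ0$, put
\[
  \phi=\log(Z\det\mM),\qquad\mN=\mM^{-1/2}\mM'\mM^{-1/2},\qquad\tilde\mK=\mM^{1/2}\mK\mM^{-1/2}.
\]
Then $\phi'=\tr(\mN-\tilde\mK)$, and the two identities give
\begin{align*}
  \partial_t\phi-\phi''
  &=-\pi\tr(\mM\mC_x)+\tr\mK'+\tr\bigl(\mM^{-1}(\partial_t\mM-\mM'')\bigr)+\|\mN\|_{\mathrm F}^2\\
  &=4\pi^2\bigl[\kappa(\vx\tp\mM\vx,\vy\tp\mM^{-1}\vy)-\kappa(\vx\tp\vy,\vx\tp\vy)\bigr]
   +\bigl[\|\tilde\mK\|_{\mathrm F}^2-\tr(\tilde\mK^2)\bigr]+\|\mN-\tilde\mK\|_{\mathrm F}^2 .
\end{align*}
The first bracket is nonnegative by~\eqref{eq:wedge}. By the Cauchy--Schwarz inequality, the second bracket is nonnegative and the last term is at least $(\phi')^2/n$. Therefore $Y=e^{\phi/n}$ satisfies
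\begin{equation}
  \partial_tY\ge Y''.
  \label{eq:super}
\end{equation}

\emph{Step 2: The flow exists for all time.} While $\mM\succ0$, the matrix $\mT$ increases and $Z$ decreases. By~\eqref{eq:super}, $\min_\xi Y$ does not decrease. So $\det\mM$ is bounded below by a positive constant, and by continuity $\mM$ remains positive definite.

By~\eqref{eq:M}, we have $0\prec\partial_t\mT\preceq\mT''+2\mR^{-1}$. The maximum principle, applied to each $\va\tp\mT\va$, gives $\|\mT\|=O(1+t)$. Each function $\va\tp\mT'\va$ is periodic, has a zero, and has derivative at least $-2\va\tp\mR^{-1}\va$. Hence $-2\mR^{-1}\preceq\mT'\preceq2\mR^{-1}$, and the solution is global.

\emph{Step 3: The limit.} By concavity, $(\det\mT)^{1/n}\ge\int_0^t(\det\mM)^{1/n}$, which grows at least linearly in $t$. As $\|\mT\|=O(1+t)$, the least eigenvalue of $\mT$ tends to infinity, uniformly in $\xi$. Since $\mT'$ is bounded, the terms with $\vx\ne\bm0$ become negligible in $Z$ and in $\E[\vy\vy\tp]$. Thus $Z\to1$ uniformly and, by~\eqref{eq:dualcov},
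\[
  \int_0^1\mM\,d\xi\longrightarrow2\mR^{-1}-4\pi\mR^{-1}\mC_{\Lambda^\star}(\mR^{-1})\mR^{-1}=4\pi\mC_\Lambda(\mR).
\]
Concavity now gives $\limsup_{t\to\infty}\int_0^1Y\,d\xi\le4\pi(\det\mC_\Lambda(\mR))^{1/n}$. By~\eqref{eq:super}, this integral is nondecreasing in $t$, so the bound holds at $t=0$.
\end{IEEEproof}

\subsection{Reduction to a Single Discrete Gaussian}

We apply Theorem~\ref{thm:det} to curves that are small and vary only near $\xi=0$. For a curve $\eta\mapsto\mV(\eta)\succ0$, write
\begin{equation}
  \mW=\mV^{-1},\quad\mS=\eta^2\mW,\quad\mJ=\mI-\tfrac\eta2\mV'\mW,\quad
  \mF=\tfrac12\mV'\mW\mV'-4\pi\mJ\,\mC_\Lambda(\mR+\mS)\,\mJ\tp .
  \label{eq:F}
\end{equation}
The matrix $\mF$ is a real-analytic function of $(\eta,\mV,\mV')$.

\begin{lemma}
\label{lem:local}
We always have $\mF\succeq-2\mR^{-1}$. If $\mV''=\mF$ on $[0,1]$, with $\mV'(0)=0$ and $\mV'(1)\prec0$, then
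\begin{equation}
  \vol(\Lambda)\,\frac{\Theta[\mR+\mS(1)]}{\Theta[\mR]}\cdot\frac{\det(-\mV'(1))}{(\det\mV(1))^{1/2}}\le(2\pi)^n\det\mC(\mR).
  \label{eq:flux}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The vectors $(\mT^{1/2}\vx,\mR^{-1/2}(\vu+\xi\vx))$ form a lattice. Its dual consists of the vectors $(\mT^{-1/2}(\vz-\xi\vw),\mR^{1/2}\vw)$ with $\vw,\vz\in\Lambda$. Applying~\eqref{eq:poisson} and~\eqref{eq:dualcov} to this pair of lattices gives
\begin{align*}
  Z&=\frac{\vol(\Lambda)}{(\det\mT)^{1/2}\,\Theta[\mR]}\sum_{\vw,\vz\in\Lambda}\exp\bigl(-\pi\vw\tp\mR\vw-\pi(\vz-\xi\vw)\tp\mT^{-1}(\vz-\xi\vw)\bigr),\\
  \mM&=\mT''-\tfrac12\mT'\mT^{-1}\mT'+4\pi\,\E[\tilde\vy\tilde\vy\tp],\qquad\tilde\vy=\vw+\tfrac12\mT'\mT^{-1}(\vz-\xi\vw),
\end{align*}
where the expectation now refers to the displayed weights. In particular, $\mM\succ0$ wherever $\mT$ is constant.

Substitute $\xi=\zeta\eta$ and $\mT(\xi)=\zeta^2\mV(\eta)$. The quadratic form in the weight becomes a positive definite form in $(\vw,\vz/\zeta)$ that does not depend on $\zeta$. As $\zeta\to0$, only the terms with $\vz=\bm0$ survive. Hence
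\[
  \mM\to\mV''-\mF,\qquad\zeta^nZ\to Z_0:=\frac{\vol(\Lambda)\,\Theta[\mR+\mS]}{(\det\mV)^{1/2}\,\Theta[\mR]},
\]
locally uniformly in $(\eta,\mV,\mV')$. The first assertion follows, since $\mM\preceq\mT''+2\mR^{-1}$.

For the second, take a small $\sigma>0$. Let $\mV_\sigma$ solve $\mV_\sigma''=\mF+\sigma\mI$ on $[0,1]$ with the initial data of $\mV$, so that $\mV_\sigma\to\mV$ in $C^1$ as $\sigma\to0$. Continue it to $[1,1+\sigma]$ as a $C^1$ curve with constant second derivative $-\mV_\sigma'(1)/\sigma$. Then $\mV_\sigma'(1+\sigma)=0$, and on this last interval
\[
  \mV_\sigma''-\mF=-\mV_\sigma'(1)/\sigma+O(1)\succ0 .
\]
Put $\mT(\xi)=\zeta^2\mV_\sigma(|\xi|/\zeta)$ for $|\xi|\le\zeta(1+\sigma)$, and keep $\mT$ constant on the rest of the period. Theorem~\ref{thm:det} applies for small $\zeta$. Letting $\zeta\to0$, we obtain
\[
  2\int_1^{1+\sigma}\bigl(Z_0\det(\mV_\sigma''-\mF)\bigr)^{1/n}d\eta\le4\pi(\det\mC(\mR))^{1/n},
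\]
with $Z_0$ and $\mF$ evaluated along $\mV_\sigma$. Letting $\sigma\to0$ gives~\eqref{eq:flux}.
\end{IEEEproof}

The next proposition collects everything that we need from this section.

\begin{proposition}
\label{prop:path}
Let $\vol(\Lambda)\ge1$ and $\delta>0$. There is a real-analytic curve $\mW(\eta)\succ0$ on $[0,1]$, with $\mW'(0)=0$, such that $\mS=\eta^2\mW$ satisfies the following for $0<\eta<1$:
\begin{gather}
  0\prec\mS'\preceq\frac{2}{\eta(1-\eta)}\,\mS,\qquad
  \mS\succeq\frac{\eta^2}{\delta+2(1-\eta)\|\mR^{-1}\|}\,\mI,\label{eq:speed}\\
  (\det\mW(0))^{1/2}\,\frac{\Theta[\mR+\mS]}{\Theta[\mR]}\cdot\frac{\det\mS'}{(\det\mS)^{3/2}}=\Bigl(\frac2{\eta^2}\Bigr)^n,\label{eq:conserved}\\
  1-\sqrt{\delta\|\mW(0)\|}\le\pi\Bigl((\det\mW(0))^{1/2}\det\mC(\mR)\Bigr)^{1/n}.\label{eq:endpoint}
\end{gather}
\end{proposition}

\begin{IEEEproof}
For $0\le\lambda\le1$, consider the boundary value problem
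\[
  \mV''=\lambda\mF,\qquad\mV'(0)=0,\qquad\mV(1)=\delta\mI .
\]
By~\eqref{eq:F} and Lemma~\ref{lem:local}, every positive definite solution satisfies $-2\mR^{-1}\preceq\mV''\preceq\frac12\mV'\mW\mV'$. The upper bound is equivalent to
\begin{equation}
  \mW''\succeq\tfrac32\mW'\mW^{-1}\mW'.
  \label{eq:W}
\end{equation}
Thus $\mW'\succeq0$, and so
\begin{equation}
  -2\mR^{-1}\preceq\mV'\preceq0,\qquad\delta\mI\preceq\mV\preceq\delta\mI+2(1-\eta)\mR^{-1}.
  \label{eq:apriori}
\end{equation}
Solutions are the fixed points of the map $\mV\mapsto\delta\mI-\lambda\int_\eta^1\int_0^s\mF$. This map is compact on the closure of the open set $\{\mV\succ\frac\delta2\mI,\ \|\mV\|_{C^1}<A\}$ of $C^1$ curves. For large $A$, \eqref{eq:apriori} excludes fixed points on the boundary. At $\lambda=0$ the map is constant, with its value inside the set. By the homotopy invariance of the Leray--Schauder degree~\cite[Ch.~2]{Deimling}, there is a solution for $\lambda=1$. It is analytic because $\mF$ is.

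For a unit vector $\va$, put $h=(\va\tp\mW\va)^{-1/2}$. By~\eqref{eq:W} and the Cauchy--Schwarz inequality, $h$ is concave. Since $h(1)>0$, this gives $-h'\le h/(1-\eta)$, that is, $\mW'\preceq2\mW/(1-\eta)$. Together with~\eqref{eq:apriori}, this proves~\eqref{eq:speed}.

Next, put $\mD=2\mV-\eta\mV'\succ0$. Then $\mJ=\frac12\mD\mW$ and $\mS'=\eta\mW\mD\mW$, and
\[
  \mD'=\mV'-\eta\mF=\tfrac12\mD\mW\mV'+\pi\eta\,\mD\mW\,\mC(\mR+\mS)\,\mW\mD .
\]
Hence $(\log\det\mD)'=\frac12(\log\det\mV)'-(\log\Theta[\mR+\mS])'$. Integrating from $0$ yields
\begin{equation}
  \frac{\Theta[\mR+\mS]}{\Theta[\mR]}\cdot\frac{\det\mD}{(\det\mV)^{1/2}}=2^n(\det\mW(0))^{-1/2},
  \label{eq:first}
\end{equation}
which is equivalent to~\eqref{eq:conserved}.

Finally, concavity gives
\[
  \frac{\va\tp\mD(1)\va}{2\sqrt\delta}=h(1)-h'(1)\ge h(0)\ge\|\mW(0)\|^{-1/2}.
\]
Therefore $-\mV'(1)=\mD(1)-2\delta\mI\succeq\bigl(1-\sqrt{\delta\|\mW(0)\|}\bigr)\mD(1)$. If the scalar factor is positive, \eqref{eq:endpoint} follows from~\eqref{eq:flux} and from~\eqref{eq:first} at $\eta=1$. Otherwise \eqref{eq:endpoint} is trivial.
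\end{IEEEproof}

\section{Theta Series Ratio of Unimodular Lattices}
\label{sec:ratio}

Given $\beta>0$, define
\begin{equation}
  g(r)=\log(1+\beta e^{-\pi r}),\qquad G(\mR)=\sum_{j=1}^ng(r_j),\qquad
  \bar\mC(\mR)=\beta e^{-\pi\mR}(\mI+\beta e^{-\pi\mR})^{-1},
  \label{eq:g}
\end{equation}
where $r_1\ge\dots\ge r_n$ are the eigenvalues of $\mR$. The gradient of $G$ is $-\pi\bar\mC$. We will compare $\log\Theta$ with $G$. The next lemma says that, starting from a point where their gradients agree, $\log\Theta$ cannot fall faster than $G$ in a certain averaged sense.

\begin{lemma}
\label{lem:contact}
Suppose that $\vol(\Lambda)\ge1$ and $\mC(\mR)=\bar\mC(\mR)$, and put $E=\log\Theta[\mR]-G(\mR)$. Let $0<a<b<G(\mR)$. Let $\chi$ be a bounded measurable function that is nonpositive and nondecreasing on $(0,a)$, nonnegative on $[a,b]$, and zero on $(b,\infty)$. Assume that
\begin{equation}
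  \log\Theta[\tilde\mR]\le E+s-\chi(s)\qquad\text{whenever }\tilde\mR\succeq\mR\text{ and }G(\tilde\mR)\le s.
  \label{eq:hyp}
\end{equation}
Then, for every $P\ge n\beta e^{-\pi r_n}$,
\begin{equation}
  \int_0^b\frac{\chi(s)}{s\,\ell(s)^{3/2}}\,ds\le0,\qquad\text{where }\ell(s)=\log\frac Ps .
  \label{eq:concl}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose that the integral has a positive value $I$. Take the curve of Proposition~\ref{prop:path} with a small $\delta$. Let $s_1(\eta)\ge\dots\ge s_n(\eta)$ be the eigenvalues of $\mS(\eta)$, and let $\omega_1\ge\dots\ge\omega_n$ be those of $\mW(0)^{1/2}$. Since $\mW'(0)=0$, we have $s_j=\omega_j^2\eta^2+O(\eta^4)$.

The functions $s_j$ are Lipschitz. By Rellich's theorem on analytic symmetric families~\cite[Ch.~II, Sec.~6]{Kato}, outside a finite set their derivatives are the diagonal entries of $\mS'$ in an orthonormal eigenbasis of $\mS$. Hadamard's inequality and~\eqref{eq:speed} then give
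\begin{equation}
  \det\mS'\le\prod_js_j',\qquad0<s_j'\le\frac{2s_j}{\eta(1-\eta)} .
  \label{eq:eig}
\end{equation}
Put $g_j=g(r_j+s_j)$ and $\bar g=\sum_jg_j$. The function $\bar g(\eta)$ decreases strictly from $G(\mR)$. The eigenvalues of $\mR+\mS$ are majorized by $(r_j+s_j)_j$, and $g$ is convex. Hence $G(\mR+\mS)\le\bar g$.

\emph{Step 1: Integration along the curve.} Let $c_j=\beta e^{-\pi r_j}/(1+\beta e^{-\pi r_j})$. These are the eigenvalues of $\mC(\mR)$. Define
\[
  F_j(s)=e^{g(r_j+s)-g(r_j)}=1-c_j(1-e^{-\pi s}),\qquad
  z_j(\eta)=\omega_j\int_{s_j(\eta)}^\infty F_j(s)\,s^{-3/2}\,ds .
\]
Since $\int_0^\infty(1-e^{-\pi s})s^{-3/2}ds=2\pi$, we have $z_j(\eta)=2/\eta-2\pi\omega_jc_j+o(1)$ as $\eta\to0$.

By~\eqref{eq:hyp}, $\Theta[\mR+\mS]/\Theta[\mR]\le e^{-\chi(\bar g)}\prod_jF_j(s_j)$. Inserting this and~\eqref{eq:eig} into~\eqref{eq:conserved} gives $(2/\eta^2)^n\le e^{-\chi(\bar g)}\prod_j(-z_j')$. By the AM--GM inequality,
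\[
  -\frac1n\sum_jz_j'\ge\Bigl(1+\frac{\chi(\bar g)}n\Bigr)\frac2{\eta^2}.
\]
Integrate over $(\eta,1)$, use $z_j(1)\ge0$, and let $\eta\to0$. The result is
\begin{equation}
  \frac{2\pi}n\sum_j\omega_jc_j+\frac{Q}n\le2,\qquad Q=\int_0^1\chi(\bar g(\eta))\,\frac{2\,d\eta}{\eta^2}.
  \label{eq:budget}
\end{equation}

\emph{Step 2: A lower bound on $Q$.} By the second part of~\eqref{eq:speed}, there is an $\eta_*<1$ such that $\bar g(\eta_*)<a$ for all small $\delta$. We have $-g'\le\pi g$ and $g_j\le(P/n)e^{-\pi s_j}$. So~\eqref{eq:eig} and Jensen's inequality give
\[
  -\bar g'\le\frac2{\eta(1-\eta)}\sum_j\pi s_jg_j\le\frac2{\eta(1-\eta)}\sum_jg_j\log\frac P{ng_j}\le\frac{2\,\bar g\,\ell(\bar g)}{\eta(1-\eta)} .
\]
This says that $(2/\eta-2)\sqrt{\ell(\bar g(\eta))}$ is nonincreasing in $\eta$.

Define $\rho$ by $\rho(\bar g(\eta))=2/\eta-2$, and put $\rho(s)=0$ for $s<\bar g(1)$. Then $Q=\int_0^b\chi\,d\rho$, and $\rho\sqrt\ell$ is nondecreasing. Compare $\rho$ with $\rho_0(s)=\rho(a)\sqrt{\ell(a)/\ell(s)}$. On $[a,b]$, we have $d\rho\ge d\rho_0$ and $\chi\ge0$. On $(0,a)$, we have $\rho\le\rho_0$, and both functions tend to zero at $0$. There $-\chi$ is nonnegative and nonincreasing, so integrating over its level sets gives $\int_0^a\chi\,d\rho\ge\int_0^a\chi\,d\rho_0$. Therefore
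\[
  Q\ge\int_0^b\chi\,d\rho_0=\tfrac12\rho(a)\sqrt{\ell(a)}\,I\ge\Bigl(\frac1{\eta_*}-1\Bigr)\sqrt{\ell(a)}\,I=:Q_0>0,
\]
and $Q_0$ does not depend on $\delta$.

\emph{Step 3: The contradiction.} By~\eqref{eq:budget}, $\omega_1$ stays bounded as $\delta\to0$. By~\eqref{eq:endpoint}, the AM--GM inequality, and~\eqref{eq:budget} again,
\[
  1-\omega_1\sqrt\delta\le\pi\prod_j(\omega_jc_j)^{1/n}\le1-\frac{Q_0}{2n}.
\]
This fails for small $\delta$.
\end{IEEEproof}

The next lemma supplies points at which the gradients agree. For the zero lattice, we set $\Theta=1$ and $G=0$.

\begin{lemma}
\label{lem:max}
Let $r_0>0$ and $0<\gamma<1$. Suppose that $\mC_\Lambda(r_0\mI)\preceq\gamma\mI$, and take $\beta=\gamma e^{\pi r_0}/(1-\gamma)$ in~\eqref{eq:g}.
\begin{enumerate}
\item If $\mR$ is a local maximum of $\log\Theta-G$ on the set $\{\mR\succeq r_0\mI\}$, then $\mC(\mR)=\bar\mC(\mR)$.
\item Let $\mR_m\succeq r_0\mI$ be an unbounded sequence. Then there are a section $\Lambda_1$ of smaller dimension and a form $\tilde\mR\succeq r_0\mI$ on its span such that, along a subsequence,
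\[
  \limsup_m\Theta_\Lambda[\mR_m]\le\Theta_{\Lambda_1}[\tilde\mR],\qquad\lim_mG(\mR_m)\ge G(\tilde\mR).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Put $\mH=\bar\mC(\mR)-\mC(\mR)$. Maximality gives $\tr(\mH(\tilde\mR-\mR))\le0$ for all $\tilde\mR\succeq r_0\mI$. Hence $\mH\preceq0$ and $\mH(\mR-r_0\mI)=0$, so $\mH$ is supported on $\ker(\mR-r_0\mI)$. On this kernel $\bar\mC(\mR)=\gamma\mI$, whereas $\mC(\mR)\preceq\gamma\mI$ by Lemma~\ref{lem:monotone}. Thus $\mH=0$.

2) Pass to a subsequence along which orthonormal eigenbases converge and the eigenvalues converge in $[r_0,\infty]$, at least one of them to $\infty$. The finite limits define a form $\mR_\infty$ on a proper subspace $U$. For $\vx\notin U$, we have $\vx\tp\mR_m\vx\to\infty$. For $\vx\in U$, we have $\liminf\vx\tp\mR_m\vx\ge\vx\tp\mR_\infty\vx$. Take $\Lambda_1=\Lambda\cap U$, and let $\tilde\mR$ be the restriction of $\mR_\infty$ to its span. The first inequality holds because the summands are dominated by $e^{-\pi r_0\|\vx\|^2}$. The second follows from eigenvalue interlacing, since $g$ is positive and decreasing.
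\end{IEEEproof}

\begin{theorem}
\label{thm:product}
Suppose that every sublattice of $\Lambda$ has volume at least one, and that $\mC_\Lambda(r_0\mI)\preceq\gamma\mI$ with $r_0>0$ and $0<\gamma<1$. Then
\[
  \Theta_\Lambda[\mR]\le\det\Bigl(\mI+\frac\gamma{1-\gamma}\,e^{-\pi(\mR-r_0\mI)}\Bigr)\qquad\text{for all }\mR\succeq r_0\mI .
\]
\end{theorem}

\begin{IEEEproof}
The hypotheses pass to sections by Lemma~\ref{lem:monotone}, so we use induction on $n$, starting from $n=0$. Take $\beta$ as in Lemma~\ref{lem:max}, and suppose that $E=\sup_{\mR\succeq r_0\mI}(\log\Theta[\mR]-G(\mR))$ is positive. By Lemma~\ref{lem:max} and the induction hypothesis, every maximizing sequence is bounded. So the supremum is attained at some $\mR$, and there $\mC(\mR)=\bar\mC(\mR)$.

If $G(\tilde\mR)\to0$, then all eigenvalues of $\tilde\mR$ tend to infinity and $\Theta[\tilde\mR]\to1$. We can thus choose $0<b<G(\mR)$ such that $G(\tilde\mR)\le b$ implies $\log\Theta[\tilde\mR]\le E/2$. Let $\chi=E/2$ on $[b/2,b]$ and $\chi=0$ elsewhere. Then~\eqref{eq:hyp} holds but~\eqref{eq:concl} fails, contradicting Lemma~\ref{lem:contact}.
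\end{IEEEproof}

From now on we fix
\begin{equation}
  \beta=\frac{e^\pi}{4\pi-1}=2.000687\ldots
  \label{eq:beta}
\end{equation}
in~\eqref{eq:g}. This corresponds to $r_0=1$ and $\gamma=1/(4\pi)$.

\begin{corollary}
\label{cor:all}
Every unimodular lattice of dimension $n\ge1$ satisfies $\Theta_\Lambda(i\tau)\le(1+\beta e^{-\pi\tau})^n$ for $\tau\ge1$, and $\Delta_\Lambda(\tau)<1.000021^n$ for all $\tau>0$.
\end{corollary}

\begin{IEEEproof}
The first claim follows from Theorem~\ref{thm:product} and~\eqref{eq:selfdual}. Put $q=e^{-\pi\tau}$ and $d=2.1\cdot10^{-5}$. Since $\vartheta_3(i\tau)\ge1+2q+2q^4$ and $\beta-2-2d<6.46\cdot10^{-4}$,
\[
  1+\beta q-(1+d)\vartheta_3(i\tau)\le6.46\cdot10^{-4}\,q-2q^4-d .
\]
The maximum of $6.46\cdot10^{-4}q-2q^4$ is attained at $q^3=8.075\cdot10^{-5}$, and it is less than $2.095\cdot10^{-5}$. Hence
\begin{equation}
  1+\beta e^{-\pi\tau}<1.000021\,\vartheta_3(i\tau).
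  \label{eq:loss}
\end{equation}
This proves the second claim for $\tau\ge1$, and~\eqref{eq:selfdual} covers $\tau<1$.
\end{IEEEproof}

\section{Conjecture~\ref{conj:main} is True up to Dimension 1000}
\label{sec:main}

We now recover the loss in~\eqref{eq:loss}. Without vectors of norm one, $\log\Theta$ lies well below $G$ wherever $G$ is small. Lemma~\ref{lem:contact} carries part of this gap to the region where $G$ is large. Define
\[
  \varphi(s)=1-\frac{\log(1+1.94s^2)}s\quad(0.075\le s\le0.7),\qquad
  \varphi(s)=\varphi(0.075)\quad(0<s<0.075).
\]

\begin{lemma}
\label{lem:gap}
Let $\Lambda$ be integral with minimum norm at least $2k$, where $k\ge1$ is real. If $\mR\succeq\mI$ and $G(\mR)\le ks$ with $0<s\le0.7$, then
\[
  \log\Theta_\Lambda[\mR]\le ks\,(1-\varphi(s)).
\]
\end{lemma}

\begin{IEEEproof}
Let $r_*=3/(2\pi)$. By~\eqref{eq:dualcov}, Theorem~\ref{thm:product} applies with $r_0=r_*$ and $\gamma=1/3$. Put $\beta_*=e^{3/2}/2$ and
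\[
  g_*(r)=\begin{cases}\log(1+\beta_*e^{-\pi r}),&r\ge r_*,\\ \log\frac32+\frac12\log(r_*/r),&0<r<r_*.\end{cases}
\]
For every $\tilde\mR\succ0$, the value $\log\Theta[\tilde\mR]$ is at most the sum of $g_*$ over the eigenvalues of $\tilde\mR$. To see this, raise the eigenvalues below $r_*$ to $r_*$ and use that $(\det\tilde\mR)^{1/2}\Theta[\tilde\mR]$ is nondecreasing.

Let $\nu=\beta_*/\beta\in(1.12,1.1201)$. We claim that
\begin{equation}
  g_*(r-h)\le\nu e^{\pi h}g(r)\qquad\text{for }r\ge1\text{ and }0\le h\le0.95 .
  \label{eq:shift}
\end{equation}
If $r-h\ge r_*$, this is Bernoulli's inequality. Otherwise $x=r-h$ lies in $[0.05,r_*]$. On this interval, the derivative of $e^{\pi x}g_*(x)$ has the sign of $2\pi xg_*(x)-1$, which is concave and is positive at $r_*$. So $e^{\pi x}g_*(x)$ is largest at an endpoint. Its endpoint values, $1.79\ldots$ and $1.81\ldots$, are both less than $0.95\beta_*$. Since $g(r)\ge0.95\beta e^{-\pi r}$ for $r\ge1$, the claim follows.

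Put $\alpha=e^{-2\pi h}$ and $\lambda=\exp(\nu e^{\pi h}s)$. The bound on the minimum norm and~\eqref{eq:shift} give
\[
  \Theta[\mR]\le1+\alpha^k\bigl(\Theta[\mR-h\mI]-1\bigr)\le1+(\alpha\lambda)^k-\alpha^k\le\bigl(1+\alpha(\lambda-1)\bigr)^k,
\]
where the last step uses $\alpha\le1$ and the convexity of $x^k$. For $0.075\le s\le0.7$, choose $h$ so that $\nu e^{\pi h}s=1.6$. Then $0<h<0.95$, and
\[
  \alpha(\lambda-1)=\frac{\nu^2(e^{1.6}-1)}{1.6^2}\,s^2\le1.94s^2 .
\]
For $s<0.075$, keep the value of $h$ chosen at $0.075$. The function $\log(1+\alpha(\lambda-1))$ is then convex in $s$ and vanishes at $0$, so it lies below its chord on $[0,0.075]$.
\end{IEEEproof}

\begin{lemma}
\label{lem:num}
The function $\varphi$ is nonincreasing, $\varphi(0.7)>0.045$, and $s\varphi(s)>0.021$ on $[0.075,0.7]$. Moreover, with $L(s)=\log(86.5/s)$,
\begin{equation}
  \int_0^{0.7}\frac{s\varphi(s)-0.021}{s\,L(s)^{3/2}}\,ds>0 .
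  \label{eq:num}
\end{equation}
\end{lemma}

\begin{IEEEproof}
On $[0.075,0.7]$, we have $1.94s^2<1$ and
\[
  1-\varphi(s)=\int_0^1\frac{3.88\,su}{1+1.94s^2u^2}\,du .
\]
Hence $\varphi$ is convex there, with $-1.94\le\varphi'\le0$. Also, $s\varphi(s)=s-\log(1+1.94s^2)$ is concave there. As $\varphi(0.075)>0.855$ and $\varphi(0.7)>0.045$, the first assertions follow.

Put $\psi=L^{-3/2}$, which is increasing and concave on $(0,0.7]$. The negative part of~\eqref{eq:num} has absolute value $0.042/\sqrt{L(0.7)}<0.0192$. It remains to bound $\int_0^{0.7}\varphi\psi$ from below.

The mean of $L$ over $(0,0.075)$ is $L(0.075)+1<8.051$. By Jensen's inequality, this interval contributes at least $0.855\cdot0.075\cdot8.051^{-3/2}>0.0028$.

On an interval $[x,y]\subseteq[0.075,0.7]$, bound $\psi$ below by its chord, and then bound $\varphi$ below by its tangent at the midpoint. This gives
\[
  \int_x^y\varphi\psi\ge(y-x)\,\varphi\Bigl(\frac{x+y}2\Bigr)\frac{\psi(x)+\psi(y)}2-\frac{1.94}{12}(y-x)^2\bigl(\psi(y)-\psi(x)\bigr).
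\]
Over the seven intervals of Table~\ref{tab:num}, the main terms add up to more than $0.0167$, and the corrections add up to less than $0.0001$. Thus $\int_0^{0.7}\varphi\psi>0.0194$.
\end{IEEEproof}

\begin{table}[t]
\caption{Values Used in Lemma~\ref{lem:num}, Rounded Down}
\label{tab:num}
\centering
\begin{tabular}{lccccccc}
\toprule
$x$ & $0.075$ & $0.1$ & $0.2$ & $0.3$ & $0.4$ & $0.5$ & $0.6$\\
$y$ & $0.1$ & $0.2$ & $0.3$ & $0.4$ & $0.5$ & $0.6$ & $0.7$\\
\midrule
$\varphi((x+y)/2)$ & $0.831$ & $0.715$ & $0.542$ & $0.390$ & $0.263$ & $0.160$ & $0.079$\\
$\psi(x)$ & $0.0534$ & $0.0568$ & $0.0668$ & $0.0741$ & $0.0802$ & $0.0854$ & $0.0902$\\
$\psi(y)$ & $0.0568$ & $0.0668$ & $0.0741$ & $0.0802$ & $0.0854$ & $0.0902$ & $0.0945$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}
\label{prop:gain}
Let $k\ge1$. Let $\Lambda$ be a section of a unimodular lattice, with dimension $n\le1000k$ and no nonzero vector of norm less than $2k$. Then
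\begin{equation}
  \log\Theta_\Lambda[\mR]\le\max\{G(\mR),\,0.7k\}-0.021k\qquad\text{for all }\mR\succeq\mI .
  \label{eq:gain}
\end{equation}
If $n\ge1$, then $\Theta_\Lambda(i\tau)<\vartheta_3^n(i\tau)$ for all $\tau\ge1$.
\end{proposition}

\begin{IEEEproof}
By~\eqref{eq:selfdual} and Lemma~\ref{lem:monotone}, $\mC_\Lambda(\mI)\preceq\mI/(4\pi)$, so Lemma~\ref{lem:max} applies with $r_0=1$. We prove~\eqref{eq:gain} by induction on $n$, for fixed $k$. The case $n=0$ is clear. Suppose that
\[
  E=\sup_{\mR\succeq\mI}\bigl(\log\Theta[\mR]-\max\{G(\mR),0.7k\}\bigr)>-0.021k .
\]
The hypotheses pass to sections. By Lemma~\ref{lem:max} and the induction hypothesis, the supremum is therefore attained at some $\mR$. Lemma~\ref{lem:gap} with $s=0.7$, together with Lemma~\ref{lem:num}, gives~\eqref{eq:gain} wherever $G\le0.7k$. Hence $G(\mR)>0.7k$. So $\mR$ is a local maximum of $\log\Theta-G$, with value $E$, and $\mC(\mR)=\bar\mC(\mR)$.

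We apply Lemma~\ref{lem:contact} with
\[
  a=\frac{0.021k}{\varphi(0.075)},\qquad b=0.7k,\qquad P=86.5k,\qquad\chi(s)=s\varphi(s/k)-0.021k\quad(0<s\le b).
\]
This $P$ is admissible because $n\beta e^{-\pi}=n/(4\pi-1)<86.5k$. The function $\chi$ has the required signs and monotonicity by Lemma~\ref{lem:num}. For $s>b$, hypothesis~\eqref{eq:hyp} follows from the definition of $E$. For $s\le b$, Lemma~\ref{lem:gap} gives
\[
  \log\Theta[\tilde\mR]\le s-\chi(s)-0.021k\le E+s-\chi(s).
\]
But the integral in~\eqref{eq:concl} is $k$ times the positive integral~\eqref{eq:num}. This contradiction proves~\eqref{eq:gain}.

Now take $\mR=\tau\mI$ with $\tau\ge1$, so that $G(\mR)=ng(\tau)$. If $G(\mR)\ge0.7k$, then~\eqref{eq:gain} and~\eqref{eq:loss} give
\[
  \log\Theta_\Lambda(i\tau)<n\log\vartheta_3(i\tau)+0.000021n-0.021k\le n\log\vartheta_3(i\tau).
\]
If $G(\mR)<0.7k$, then Lemmas~\ref{lem:gap} and~\ref{lem:num} and Bernoulli's inequality give
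\[
  \log\Theta_\Lambda(i\tau)\le0.955\,ng(\tau)\le0.955\,\frac\beta2\,n\log(1+2e^{-\pi\tau})<n\log\vartheta_3(i\tau).
\]
This covers both cases.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
Let $\Lambda\not\simeq\Z^n$ be a unimodular lattice of dimension $n$ and minimum norm $\mu$. If $n\le\max\{1000,\,500\mu\}$, then
\[
  \Theta_\Lambda(i\tau)<\Theta_{\Z^n}(i\tau)\qquad\text{for all }\tau>0 .
\]
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:selfdual}, it is enough to treat $\tau\ge1$. If $\mu\ge2$, apply Proposition~\ref{prop:gain} with $k=\mu/2$. If $\mu=1$, then $n\le1000$. A vector of norm one in an integral lattice spans an orthogonal summand. Thus $\Lambda\simeq\Z^j\oplus\Lambda_0$, where $\Lambda_0$ is nonzero, unimodular, and of minimum norm at least two. Since $\Delta_\Lambda=\Delta_{\Lambda_0}$, Proposition~\ref{prop:gain} with $k=1$ finishes the proof.
\end{IEEEproof}

\begin{remark}
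The theta series ratio is multiplicative, so Conjecture~\ref{conj:main} also holds for all orthogonal sums of the lattices in Theorem~\ref{thm:main}. Extremal lattices have $\mu>n/12$, so the theorem contains the results on extremal lattices in~\cite{SDS}. It also covers the Construction~A lattice of every self-dual code of length at most $1000$ over $\Z_4$, or over any $\Z_m$.
\end{remark}

\begin{corollary}
\label{cor:integral}
Let $\Lambda$ be an integral lattice of dimension $n$. Then $\Theta_\Lambda(i\tau)\le\vartheta_3^n(i\tau)$ for all $\tau>0$ if $n\le250$, and for all $\tau\ge1$ if $n\le1000$.
\end{corollary}

\begin{IEEEproof}
Let $\Gamma\subset\Reals^{4n}$ be a maximal integral lattice containing $\Lambda^{\oplus4}$. We recall the standard argument that $\Gamma$ is unimodular. By maximality, the $\mathbb Q/\Z$-valued bilinear form on $\Gamma^\star/\Gamma$ has no nonzero isotropic element. So, for each prime $p$, its $p$-part is an anisotropic space over $\mathbb F_p$. The Witt class of this space is the second residue at $p$ of $\Gamma\otimes\mathbb Q=(\Lambda\otimes\mathbb Q)^{\oplus4}$. It vanishes, since the residue is additive and the Witt group of $\mathbb F_p$ is killed by $4$~\cite[Ch.~IV]{MH}. Hence $\Gamma^\star=\Gamma$.

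If $n\le250$, Theorem~\ref{thm:main} gives $\Theta_\Lambda^4\le\Theta_\Gamma\le\vartheta_3^{4n}$. If $n\le1000$, the first copy of $\Lambda$ lies in an $n$-dimensional section of $\Gamma$. This section splits as $\Z^j\oplus\Lambda_0$, where $\Lambda_0$ is a section of $\Gamma$ without vectors of norm one. Apply Proposition~\ref{prop:gain} to $\Lambda_0$ with $k=1$.
\end{IEEEproof}

\section{Implications for the Flatness Factor}
\label{sec:flat}

The preceding bounds translate directly into bounds on the two security parameters.

\begin{corollary}
Let $\Lambda$ be a unimodular lattice of dimension $n$ and minimum norm $\mu$.
\begin{enumerate}
\item If $\Lambda\not\simeq\Z^n$ and $n\le\max\{1000,500\mu\}$, then $\epsilon_\Lambda(\tau)<\epsilon_{\Z^n}(\tau)$ for all $\tau>0$, and $\eta_\varepsilon(\Lambda)<\eta_\varepsilon(\Z^n)$ for all $\varepsilon>0$.
\item In every dimension, if $0<(1+\varepsilon)^{1/n}-1\le1/(4\pi-1)$, then, with $\beta$ as in~\eqref{eq:beta},
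\[
  \eta_\varepsilon(\Lambda)^2\le\frac1{2\pi^2}\log\frac{\beta}{(1+\varepsilon)^{1/n}-1}.
\]
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The first part follows from Theorem~\ref{thm:main}, from~\eqref{eq:flat}, and from the strict monotonicity of the flatness factor. For the second, choose $\tau$ with $\beta e^{-\pi/\tau}=(1+\varepsilon)^{1/n}-1$. The hypothesis gives $\tau\le1$, so $\epsilon_\Lambda(\tau)=\Theta_\Lambda(i/\tau)-1\le\varepsilon$ by Corollary~\ref{cor:all}. Hence $\tau_\varepsilon(\Lambda)\ge\tau$.
\end{IEEEproof}

Bollauf and Lin tabulate $\tau_{1/n}(\Z^n)$ for several dimensions up to $256$~\cite[Table~I]{BL}. They note that, under Conjecture~\ref{conj:main}, these quantities are lower bounds on $\tau_{1/n}(\Lambda)$ for all unimodular $\Lambda$. This now holds unconditionally in every dimension of their table.

\section{Conclusion and Future Directions}
\label{sec:conclusion}

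We proved that $\Z^n$ is the unique unimodular lattice with the largest flatness factor in each dimension $n\le1000$. The same comparison holds in higher dimensions when the minimum norm is at least $n/500$, and it holds for the theta series of all unimodular lattices up to the factor $1.000021^n$.

We have not proved Conjecture~\ref{conj:main} in full. Lemma~\ref{lem:local} keeps only the part of the integral in Theorem~\ref{thm:det} near $\xi=0$, and its natural comparison function is $1+\beta q$ instead of $\vartheta_3=1+2q+2q^4+\cdots$. For $\Z$, the discarded part is concentrated near $\xi=1/2$ and the other nonintegral rationals. Retaining it seems the natural route to all dimensions. Our argument also does not locate the minimum of $\Delta_\Lambda$, so it proves neither the U-shape nor the Belfiore--Sol\'e conjecture.

\begin{thebibliography}{99}

\bibitem{LLBS} C.~Ling, L.~Luzzi, J.-C.~Belfiore, and D.~Stehl\'e, ``Semantically secure lattice codes for the Gaussian wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, pp.~6399--6416, 2014.

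\bibitem{MR} D.~Micciancio and O.~Regev, ``Worst-case to average-case reductions based on Gaussian measures,'' \emph{SIAM J. Comput.}, vol.~37, no.~1, pp.~267--302, 2007.

\bibitem{RSD24} O.~Regev and N.~Stephens-Davidowitz, ``A reverse Minkowski theorem,'' \emph{Ann. of Math.}, vol.~199, no.~1, pp.~1--49, 2024.

\bibitem{RSDint} O.~Regev and N.~Stephens-Davidowitz, ``A simple proof of a reverse Minkowski theorem for integral lattices,'' arXiv:2306.03697.

\bibitem{ERSD} Y.~Eisenberg, O.~Regev, and N.~Stephens-Davidowitz, ``A tight reverse Minkowski inequality for the Epstein zeta function,'' arXiv:2201.05201.

\bibitem{BL} M.~F.~Bollauf and H.-Y.~Lin, ``On the maximum flatness factor over unimodular lattices,'' arXiv:2403.16932.

\bibitem{BS} J.-C.~Belfiore and P.~Sol\'e, ``Unimodular lattices for the Gaussian wiretap channel,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2010.

\bibitem{Kom32} S.~D.~Kominers, ``A sharp reverse Minkowski inequality for the Gaussian mass of integral unimodular lattices through rank 32,'' arXiv:2606.01347.

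\bibitem{KomA} S.~D.~Kominers, ``Majorization and Gaussian-mass maximality for Construction-A lattices from binary self-dual codes,'' arXiv:2606.03482.

\bibitem{SDS} M.~Shi, X.~Dai, and P.~Sol\'e, ``Gaussian mass inequalities for lattices,'' arXiv:2611.19749.

\bibitem{RSD17} O.~Regev and N.~Stephens-Davidowitz, ``An inequality for Gaussians on lattices,'' \emph{SIAM J. Discrete Math.}, vol.~31, no.~2, pp.~749--757, 2017.

\bibitem{Ban} W.~Banaszczyk, ``New bounds in some transference theorems in the geometry of numbers,'' \emph{Math. Ann.}, vol.~296, pp.~625--635, 1993.

\bibitem{SW} U.~Shapira and B.~Weiss, ``Stable lattices and the diagonal group,'' \emph{J. Eur. Math. Soc.}, vol.~18, no.~8, pp.~1753--1767, 2016.

\bibitem{LRR} B.~Letwin, V.~Reis, and T.~Rothvoss, ``Strongly log-concave measures and lattices,'' arXiv:2610.29238.

\bibitem{BCCT} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, ``The Brascamp--Lieb inequalities: Finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol.~17, pp.~1343--1415, 2008.

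\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Taylor} M.~E.~Taylor, \emph{Partial Differential Equations III: Nonlinear Equations}, 2nd~ed. Springer, 2011.

\bibitem{Deimling} K.~Deimling, \emph{Nonlinear Functional Analysis}. Springer, 1985.

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd~ed. Springer, 1976.

\bibitem{MH} J.~Milnor and D.~Husemoller, \emph{Symmetric Bilinear Forms}. Springer, 1973.

\end{thebibliography}

\end{document}
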